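# Safe and Robust Domains of Attraction of Locally Attractive Sets in Discrete Time: An Exact Characterization by Linear Time-Varying Bellman Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serry, Fitzsimmons, and Liu characterized the safe robust domain of attraction (DOA) of a uniformly locally $\ell_p$-stable invariant set by a value function on the space of compact sets. We keep their setting of continuous dynamics, a compact disturbance set, an open safe set, and a compact invariant set, and we weaken $\ell_p$ stability to local attractivity. This hypothesis is necessary for any continuous value function to characterize the DOA. We show that the DOA is the finiteness set of the unique nonnegative Borel solution of a *linear* Bellman equation in the state and a clock variable. The equation averages over the disturbance and contains no supremum. Its coefficients require a radius of attraction and moduli of continuity of the dynamics, but no convergence rate. The solution is continuous, and on the DOA it can be made as smooth as the dynamics. If the invariant set is also Lyapunov stable, an equation of the same form yields a Lyapunov function that is at least halved at each step under *every* disturbance. The price is a gain that grows with the clock $k$. For unconstrained, globally Lipschitz systems with state Lipschitz constant $L>1$, disturbances in an $m$-dimensional cube, and costs vanishing on the invariant set, the worst-case gain needed for exactness is of order exactly $k^mL^{mk}$.

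## I. Introduction

A state of an uncertain discrete-time system lies in the safe robust domain of attraction (DOA) of a robust invariant set (RIS) if no disturbance can make its trajectory violate the constraints or fail to converge to the RIS. Zubov's method describes this set through a value function that solves a functional equation. Such a description is exact, so it is a natural starting point for estimating the DOA.

For perturbed differential equations, the method is due to Camilli, Grüne, and Wirth [2]. Xue, Zhan, and Li [3] treated discrete-time systems with locally Lipschitz dynamics and a bounded safe set. In both works the equation optimizes over the disturbance.

The closest result to ours is that of Serry, Fitzsimmons, and Liu [1]. They allow continuous dynamics and any open safe set, and they assume that the RIS is uniformly locally $\ell_p$-stable. Their value function sums suprema of costs over reachable sets. It characterizes the DOA [1, Thm. 11], is continuous [1, Thms. 16, 17], is the only solution of a Bellman equation that satisfies a limit condition [1, Thms. 18, 22], and is a robust Lyapunov function [1, Thm. 24]. The equation is posed on the space of compact sets, and its use in learning requires an embedding assumption. Later extensions to controlled systems without disturbances [4], [5] retain both the set-valued argument and an $\ell_p$ hypothesis.

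Averaging over the disturbance would give a linear equation. Averaged equations, however, usually describe other objects, such as attraction probabilities [6] or the states from which *some* input reaches a target [7]. The difficulty is that a state may be excluded from the robust DOA by a single disturbance sequence, which has probability zero.

We show that averaging is nevertheless exact when a suitable gain is applied. The equation is

$$u(x,k)=a_k(x)+b_k(x)\int_W u\big(f(x,w),k+1\big)\,d\mu(w),\qquad (x,k)\in\mathbb R^n\times\mathbb Z_+, \tag{1}$$

where $\mu$ is any probability measure whose support is the disturbance set $W$. Our results are as follows.

1. Suppose that the RIS is locally attractive, and possibly unstable. For explicit coefficients, (1) has exactly one nonnegative Borel solution, with no side condition. It is finite exactly on the DOA and is continuous. On the DOA it can be made as smooth as $f$ (Theorems 7–9).
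2. Suppose that the RIS is also Lyapunov stable, with no rate assumed. Then the least solution of an equation of the form (1) is a positive definite Lyapunov function on the whole DOA, at least halved by every disturbance (Theorem 10). The hypotheses of this item and the previous one are necessary (Lemma 3).
3. For unconstrained, globally Lipschitz systems with disturbances in a cube and costs vanishing on the RIS, we determine the worst-case order of the gain needed for exactness (Theorems 11 and 12).
4. Under local attractivity, the clock can be removed if a scalar nonlinearity is allowed under the integral (Theorem 13).

The value function has to change: that of [1] can be infinite off the RIS for a smooth, globally asymptotically stable system (Section VII).

Several of our tools are classical. When a maximum over disturbances is allowed, rate assumptions can be avoided by adapting the cost through Sontag's lemma [8], or by stopping at a target as in reach-avoid problems [9]. Smooth robust Lyapunov functions exist by the converse theorems of Kellett and Teel [10], and summation over scales is a standard device in such theorems [11]. For linear systems, worst-case growth rates are limits of moment growth rates [12]. The new ingredient is Lemma 6, which shows that one tick of the clock lets the average dominate the worst case.

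Sections II and III give the notation and the problem. Section IV treats the DOA, and Section V constructs the value functions. Section VI studies the gain and the clock. Section VII gives examples, and Section VIII concludes.

## II. Notation and preliminaries

Write $\mathbb Z_+=\{0,1,\dots\}$ and $\mathbb N=\{1,2,\dots\}$. We fix norms on $\mathbb R^n$ and $\mathbb R^m$, both written $\|\cdot\|$. The nonempty compact subsets of $X$ form the class $\mathcal K(X)$.

The interval $[0,\infty]$ has its usual topology, and we set $0\cdot\infty=0$, $1/0=\infty$, and $1/\infty=0$. With these conventions, finite products and countable sums of lower semicontinuous (lsc) functions into $[0,\infty]$ are lsc. A *solution* of a functional equation always means a Borel solution with values in $[0,\infty]$.

Let $W\in\mathcal K(\mathbb R^m)$, and let $\mu$ be a Borel probability measure with support $W$. One always exists, since we may put mass $2^{-j}$ on the $j$th term of a dense sequence. The symbol $\mathbb E$ denotes integration over $\pi\in W^{\mathbb Z_+}$ with respect to the product measure. Define

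$$\underline\mu(\delta):=\inf_{w\in W}\mu\{w'\in W:\|w'-w\|\le\delta\}.$$

**Lemma 1** (proved in Appendix I). *For every $\delta>0$, $\underline\mu(\delta)>0$.*

## III. Problem formulation

We study the system

$$x_{k+1}=f(x_k,w_k),\qquad w_k\in W,$$

where $f:\mathbb R^n\times W\to\mathbb R^n$ is continuous. Its trajectory from $x$ under $\pi\in W^{\mathbb Z_+}$ is $\varphi_x^\pi$. We call $f$ *of class $C^\nu$ in $x$*, for $1\le\nu\le\infty$, if its $x$-derivatives up to order $\nu$ exist and are continuous on $\mathbb R^n\times W$.

The safe set $\mathcal X\subseteq\mathbb R^n$ is open. The RIS $\mathcal A\in\mathcal K(\mathcal X)$ satisfies $f(\mathcal A\times W)\subseteq\mathcal A$. Put $d(x):=\operatorname{dist}(x,\mathcal A)$ and $\mathcal A_s:=\{d\le s\}$. The safe robust DOA is

$$\mathcal D:=\{x:\ \text{for every }\pi,\ \varphi_x^\pi(k)\in\mathcal X\text{ for all }k\text{ and }d(\varphi_x^\pi(k))\to0\}.$$

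An invariant subset of $\mathcal D$ containing $\mathcal A$ is a safe robust region of attraction (ROA).

**Assumption 1** (local attractivity). There is $r>0$ with $\mathcal A_r\subseteq\mathcal D$.

**Assumption 2** (Lyapunov stability). For every $s>0$ there is $s'>0$ such that all trajectories starting in $\mathcal A_{s'}$ remain in $\mathcal A_s$.

Assumption 1 is in force everywhere except in Lemma 3. Assumption 2 is used only where stated.

**Remark 1.** The $\ell_p$ hypothesis of [1] requires $d(\varphi_x^\pi(k))\le M\lambda(d(x),k)$ near $\mathcal A$, where $\lambda(s,k)\le s$ and $\sum_k\lambda(s,k)^p<\infty$. Since $\mathcal X$ is a neighborhood of $\mathcal A$, it implies both assumptions.

For $t\in\mathbb N$, fix a nondecreasing function $\omega_t$ with $\omega_t(s)\ge s$ and $\omega_t(s)\to0$ as $s\to0$, such that

$$\|f(y,w)-f(y',w')\|\le\omega_t\big(\max\{\|y-y'\|,\|w-w'\|\}\big) \tag{2}$$

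whenever $\|y\|,\|y'\|\le t+1$ and $w,w'\in W$. These moduli exist by uniform continuity on compact sets, so (2) is not an additional assumption.

## IV. Properties of the DOA

**Lemma 2.**

1. *A point $x\in\mathcal X$ lies in $\mathcal D$ if and only if $f(x,w)\in\mathcal D$ for all $w\in W$.*
2. *The set $\mathcal D$ is open.*
3. *Let $X\in\mathcal K(\mathcal D)$ and $s>0$. There is $N$ such that every trajectory from $X$ visits $\mathcal A_s$ before time $N$. Under Assumption 2, $N$ can be chosen so that these trajectories lie in $\mathcal A_s$ at all times $k\ge N$.*

*Proof.* Item 1 follows from the definition of $\mathcal D$.

Let $O_N$ be the set of pairs $(x,\pi)$ for which some $j<N$ satisfies $d(\varphi_x^\pi(j))<s$ and $\varphi_x^\pi(i)\in\mathcal X$ for all $i\le j$. These sets are open in $\mathbb R^n\times W^{\mathbb Z_+}$ and increase with $N$. They cover the compact set $X\times W^{\mathbb Z_+}$, so one of them contains it. This proves the first assertion of item 3. Applying it with $s'$ from Assumption 2 gives the second.

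Now take $X=\{x\}$ and $s=r$. By compactness of $W^{\mathbb Z_+}$, there is a neighborhood $U$ of $x$ with $U\times W^{\mathbb Z_+}\subseteq O_N$. Every trajectory from $U$ reaches $\mathcal A_r\subseteq\mathcal D$ safely, so $U\subseteq\mathcal D$. ∎

The next lemma shows that neither assumption can be weakened in the results that use it.

**Lemma 3.** *Let $u:\mathbb R^n\to[0,\infty]$ be continuous.*

1. *If $\{u<\infty\}=\mathcal D$, then Assumption 1 holds.*
2. *If $u$ vanishes exactly on $\mathcal A$ and $u(f(x,w))\le u(x)$ for all $x,w$, then Assumption 2 holds.*

*Proof.* In the first case, $\mathcal D$ is an open set containing the compact set $\mathcal A$.

In the second case, fix $s>0$. Let $u_*>0$ be the minimum of $u$ on the compact set $f(\mathcal A_s\times W)\cap\{d\ge s\}$, with $u_*=\infty$ if that set is empty. Then $\{x\in\mathcal A_s:u(x)<u_*\}$ is an invariant neighborhood of $\mathcal A$. ∎

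## V. Value functions

Given Borel functions $a_k,b_k:\mathbb R^n\to[0,\infty]$, write $a(x,k):=a_k(x)$ and define

$$(\mathcal Pu)(x,k):=b_k(x)\int_Wu(f(x,w),k+1)\,d\mu(w),\qquad v:=\sum_{N=0}^\infty\mathcal P^Na. \tag{3}$$

Equation (1) then reads $u=a+\mathcal Pu$. We call $v$ the *value function* of $(a,b)$.

**Lemma 4** (proved in Appendix II). *For Borel $u\ge0$, and with $x_i=\varphi_x^\pi(i)$,*

$$(\mathcal P^Nu)(x,k)=\mathbb E\Big[u(x_N,k+N)\prod_{i=0}^{N-1}b_{k+i}(x_i)\Big]. \tag{4}$$

*The function $v$ solves (1), and every Borel $u\ge0$ with $u\ge a+\mathcal Pu$ satisfies $u\ge v$. If all $a_k,b_k$ are lsc, then so is each $v(\cdot,k)$.*

We now choose the coefficients.

**The gain.** Let $\sigma(x):=\operatorname{dist}(x,\mathbb R^n\setminus\mathcal X)$, with $\sigma\equiv\infty$ if $\mathcal X=\mathbb R^n$. Put

$$\gamma(x):=1+\|x\|+1/\sigma(x).$$

This function is continuous into $[1,\infty]$ and finite exactly on $\mathcal X$. For $t\in\mathbb N$, choose $\delta_t>0$ and a nondecreasing sequence $c_t$ such that

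$$\omega_t^{\circ t}(\delta_t)\le(t+1)^{-3},\qquad c_t\ge 2/\underline\mu(\delta_t), \tag{5}$$

where $\omega_t^{\circ t}$ is the $t$-fold iterate. Define $B(s):=\exp\int_0^s\ln c_{\lceil z\rceil}\,dz$ and $B(\infty):=\infty$. The function $B$ is continuous and increasing, and

$$B(s)\ge2^s,\qquad B(s+1)\ge c_{\lceil s\rceil}B(s)\qquad(0<s<\infty). \tag{6}$$

Let $G_k:\mathbb R^n\to[1,\infty]$ be any continuous function with

$$B(\gamma(x)+3k+1)\le G_k(x)\le B(\gamma(x)+3k+2). \tag{7}$$

Either bound is an admissible choice. The two bounds never coincide on $\mathcal X$, so a partition of unity also gives a choice that is $C^\infty$ on $\mathcal X$.

**The cutoffs.** Fix $\varepsilon\in(0,r]$ and put $\rho_j:=\frac\varepsilon2\big(1+\frac1{j+1}\big)$. Let $\alpha_k:\mathbb R^n\to[0,1]$ be a $C^\infty$ function equal to $0$ on $\{d\le\rho_{2k+1}\}$ and to $1$ on $\{d\ge\rho_{2k}\}$. In particular, every $\alpha_k$ vanishes on $\mathcal A_{\varepsilon/2}$ and equals $1$ on $\{d\ge\varepsilon\}$.

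Set $\eta_k:=\varepsilon/(12(k+1)^2)$, so that $\eta_k\le\rho_{2k+1}-\rho_{2k+2}$. If $\alpha_k(y)>0$ and $\|y'-y\|\le\eta_k$, then $d(y')\ge\rho_{2k+2}$ and hence $\alpha_{k+1}(y')=1$. Therefore

$$\|y'-y\|\le\eta_k\ \Longrightarrow\ \alpha_{k+1}(y')\ge\alpha_k(y). \tag{8}$$

**The coefficients.** With $t_*:=\lceil12/\varepsilon\rceil$ and $\kappa:=c_{t_*}$, define

$$a_k:=\kappa^kG_k\alpha_k,\qquad b_k:=G_k\beta_k. \tag{9}$$

We use two choices of $\beta_k$:

- In the *stopped case*, $\beta_k=\alpha_k$, and only Assumption 1 is imposed.
- In the *unstopped case*, $\beta_k\equiv1$, and Assumptions 1 and 2 are imposed.

In both cases $\beta_k$ satisfies (8). The construction uses only $\mathcal A$, $\mathcal X$, $\varepsilon$, $\mu$, and the moduli (2). It needs no convergence rate.

We first show that the series (3) terminates on $\mathcal D$, however large the gain is.

**Lemma 5.** *Let $X\in\mathcal K(\mathcal D)$, and let $u\ge0$ be Borel. In the unstopped case, suppose also that $u=0$ on $\mathcal A_s\times\mathbb Z_+$ for some $s>0$. Then $\mathcal P^Nu=0$ on $X\times\mathbb Z_+$ for all large $N$. In both cases, each $v(\cdot,k)$ is finite and continuous on $\mathcal D$.*

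*Proof.* Apply item 3 of Lemma 2 to (4). In the stopped case, for large $N$ some $x_i$ with $i<N$ lies in $\mathcal A_{\varepsilon/2}$, so $b_{k+i}(x_i)=0$. In the unstopped case, $x_N\in\mathcal A_s$ for large $N$. In both cases the threshold for $N$ is independent of $x\in X$, $\pi$, and $k$.

Taking $u=a$ shows that (3) is a finite sum on $X$. Trajectories from $X$ remain in $\mathcal X$, where the coefficients are finite and continuous. Each term is therefore the integral over $W^N$ of a finite continuous function on $X\times W^N$. Since $\mathcal D$ is open, the last assertion follows. ∎

The next lemma is the main step. Its proof perturbs only the first disturbance and leaves all later ones unchanged. Advancing the clock widens the cutoffs enough to absorb the perturbation. It also raises the gain enough to compensate for the small measure of the perturbations allowed.

**Lemma 6** (the average dominates the worst case). *In both cases, for all $x\in\mathcal X$, $w\in W$, and $k\in\mathbb Z_+$,*

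$$G_k(x)\int_Wv(f(x,w'),k+1)\,d\mu(w')\ \ge\ 2\,v(f(x,w),k). \tag{10}$$

*Proof.* Fix $x$, $k$, $N\in\mathbb Z_+$, and $\pi\in W^{\mathbb Z_+}$. For $w\in W$, let $y_i=y_i(w):=\varphi^\pi_{f(x,w)}(i)$ and put

$$q(w):=\kappa^{k+N}\Big(\prod_{i=0}^NG_{k+i}(y_i)\Big)\Big(\alpha_{k+N}(y_N)\prod_{i=0}^{N-1}\beta_{k+i}(y_i)\Big).$$

Define $q^+(w)$ by the same formula with $k+1$ in place of $k$. Both functions are lsc. We prove that

$$I:=G_k(x)\int_Wq^+\,d\mu\ \ge\ 2q(w)\qquad\text{for all }w\in W. \tag{11}$$

By (4) and Tonelli's theorem, integrating (11) over $\pi$ and summing over $N$ gives (10).

Let $S$ be the set of $w\in W$ for which $y_0,\dots,y_N$ all lie in $\mathcal X$.

*Case 1: $w\in S$.* Set

$$t_i:=\lceil\gamma(y_i)+3(k+i)+2\rceil,\qquad t:=\max\{t_*,\lceil\gamma(x)\rceil,t_0,\dots,t_N\}.$$

The numbers $\|x\|$, $\|y_i\|$, $1/\sigma(y_i)$, and $k+N+1$ are all at most $t$.

Let $w'\in W$ satisfy $\|w'-w\|\le\delta_t$, and write $y_i':=y_i(w')$. By (2), (5), and induction on $i$,

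$$\|y_i'-y_i\|\le\omega_t^{\circ(i+1)}(\delta_t)\le\tau:=(t+1)^{-3},\qquad0\le i\le N.$$

The induction may use (2) at each step because $\|y_i'\|\le t+\tau\le t+1$.

Since $t\ge t_*$, we have $\tau\le\eta_t\le\eta_{k+i}$. By (8), each cutoff factor in $q^+(w')$ is at least the corresponding factor in $q(w)$.

Next we compare the gains. If $\mathcal X\ne\mathbb R^n$, then $\sigma$ is 1-Lipschitz, so

$$\frac1{\sigma(y_i')}\ge\frac1{\sigma(y_i)+\tau}\ge\frac1{\sigma(y_i)}-\tau t^2.$$

Hence $\gamma(y_i')\ge\gamma(y_i)-\tau(1+t^2)\ge\gamma(y_i)-1$, and this also holds if $\mathcal X=\mathbb R^n$. By (6) and (7),

$$G_{k+i+1}(y_i')\ge B\big(\gamma(y_i)+3(k+i)+3\big)\ge c_{t_i}B\big(\gamma(y_i)+3(k+i)+2\big)\ge c_{t_i}G_{k+i}(y_i).$$

We also have $G_k(x)\ge B(\gamma(x)+1)\ge c_{\lceil\gamma(x)\rceil}$, and $q^+$ carries one more factor $\kappa=c_{t_*}$ than $q$. Multiplying these bounds gives

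$$G_k(x)\,q^+(w')\ge c_{\lceil\gamma(x)\rceil}\,c_{t_*}\Big(\prod_{i=0}^Nc_{t_i}\Big)q(w)\ge c_t\,q(w).$$

The last step holds because all the factors are at least $1$ and one of them is $c_t$. Integrating over the admissible $w'$ yields $I\ge\underline\mu(\delta_t)c_tq(w)\ge2q(w)$.

*Case 2: $w\in\overline S$.* The set $\{q\le I/2\}$ is closed because $q$ is lsc. It contains $S$ by Case 1, so it contains $w$.

*Case 3: $w\notin\overline S$.* We may assume that $q(w)>0$. Then $U:=\{q>0\}\setminus\overline S$ is a nonempty relatively open subset of $W$, so $\mu(U)>0$. On $U$, all cutoff factors of $q$ are positive. By (8) with $y'=y$, so are those of $q^+$. At least one gain factor of $q^+$ is infinite there, because the trajectory leaves $\mathcal X$. Thus $q^+=\infty$ on $U$, and $I=\infty$. ∎

**Theorem 7.** *Let $v$ be the value function of (9), either in the stopped case under Assumption 1, or in the unstopped case under Assumptions 1 and 2. For every $k\in\mathbb Z_+$,*

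$$\{x\in\mathbb R^n:v(x,k)<\infty\}=\mathcal D.$$

*Moreover, the inequality*

$$v(f(x,w),k)\le\tfrac12v(x,k)\qquad\text{for all }w\in W \tag{12}$$

*holds whenever $d(x)\ge\varepsilon$ in the stopped case, and for all $x$ in the unstopped case.*

*Proof.* If $x\notin\mathcal X$, then $d(x)>\varepsilon$, so $v(x,k)\ge a_k(x)=\infty$. If $x\in\mathcal X$, then (1) and Lemma 6 give

$$v(x,k)\ge a_k(x)+2\beta_k(x)\,v(f(x,w),k)\qquad\text{for all }w\in W. \tag{13}$$

These two facts prove (12).

Lemma 5 gives finiteness on $\mathcal D$. For the converse, put $\underline v:=\inf\{v(x,k):x\notin\mathcal D\}$. If $x\in\mathcal X\setminus\mathcal D$, then $d(x)>\varepsilon$, so $a_k(x)\ge1$ and $\beta_k(x)=1$. By Lemma 2, some $f(x,w)$ lies outside $\mathcal D$. Hence (13) gives $v(x,k)\ge1+2\underline v$. This bound also holds for $x\notin\mathcal X$. Therefore $\underline v\ge1+2\underline v$, which forces $\underline v=\infty$. ∎

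### A. Properties of the value functions

**Theorem 8.** *Under the hypotheses of Theorem 7, the following hold for every $k$.*

1. *The function $v(\cdot,k):\mathbb R^n\to[0,\infty]$ is continuous.*
2. *The sets $\{v(\cdot,k)\le c\}$, $0\le c<\infty$, are compact and have union $\mathcal D$. They are safe robust ROAs for all large $c$ in the stopped case, and for all $c$ in the unstopped case.*
3. *If $f$ is of class $C^\nu$ in $x$ and the gains are chosen smooth on $\mathcal X$, then $v(\cdot,k)\in C^\nu(\mathcal D)$.*

*Proof.* Lemma 5 gives continuity on the open set $\mathcal D$. At every other point, $v(\cdot,k)$ is lsc and equals $\infty$, so it is continuous there too.

The sublevel sets are therefore closed. They are bounded because $v(x,k)\ge G_k(x)\ge2^{\|x\|}$ outside $\mathcal A_\varepsilon$. They contain $\mathcal A$, where $v$ vanishes by (4) and invariance of $\mathcal A$. In the unstopped case, (12) shows that they are invariant. In the stopped case, they are invariant once $c$ exceeds the maximum of $v(\cdot,k)$ on the compact subset $f(\mathcal A_\varepsilon\times W)$ of $\mathcal D$.

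For item 3, recall that $v(\cdot,k)$ is locally a finite sum of the integrals (4). The $x$-derivatives of the integrands up to order $\nu$ are continuous on $\mathcal D\times W^N$. Since $W^N$ is compact, we may differentiate under the integral. ∎

### B. Characterizing the value functions: linear Bellman equations

**Theorem 9.** *Let the coefficients be given by (9).*

1. *In the stopped case, under Assumption 1, $v$ is the only solution of (1).*
2. *In the unstopped case, under Assumptions 1 and 2, $v$ is the only solution that vanishes on $\mathcal A_s\times\mathbb Z_+$ for some $s>0$.*

*In both cases, the iteration $u_0=0$, $u_{M+1}=a+\mathcal Pu_M$ reaches $v$ after finitely many steps on each compact subset of $\mathcal D$.*

*Proof.* By Lemma 4, $v$ is a solution. In the unstopped case, trajectories starting close enough to $\mathcal A$ remain in $\mathcal A_{\varepsilon/2}$. Hence $v$ vanishes on some $\mathcal A_s\times\mathbb Z_+$.

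Let $u$ be a solution in the stated class. Then $u\ge v$, so $u=v=\infty$ outside $\mathcal D$. Iterating (1) gives

$$u=\sum_{N<M}\mathcal P^Na+\mathcal P^Mu=u_M+\mathcal P^Mu. \tag{14}$$

On a compact subset of $\mathcal D$, Lemma 5 gives $\mathcal P^Mu=0$ and $u_M=v$ for large $M$. ∎

**Remark 2.** By Lemma 4 and Theorem 7, every Borel $u\ge0$ satisfying the linear inequality $u\ge a+\mathcal Pu$ has $\{u(\cdot,0)<\infty\}\subseteq\mathcal D$. Equality is attained at $u=v$. Thus an inequality between averages certifies worst-case safety and convergence without conservatism.

The functions constructed so far vanish near $\mathcal A$. We obtain positive definite ones by combining scales. Let $v_j$, $\alpha_k^{(j)}$, and $\kappa_j$ be the objects of the unstopped case with $\varepsilon=r/j$, $j\in\mathbb N$. The gain $G_k$ does not depend on $\varepsilon$, so all the $v_j$ share one operator $\mathcal P$.

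**Theorem 10.** *Suppose that Assumptions 1 and 2 hold.*

1. *The function*
$$\mathcal W(x):=\sum_{j=1}^\infty2^{-j}\big(1-e^{-v_j(x,0)}\big)$$
*is continuous on $\mathbb R^n$, vanishes exactly on $\mathcal A$, and satisfies $\{\mathcal W<1\}=\mathcal D$. On $\mathcal D\setminus\mathcal A$, we have $\max_w\mathcal W(f(x,w))<\mathcal W(x)$.*

2. *There are bounded continuous functions $\psi_k\ge0$, depending on the system and vanishing exactly on $\mathcal A$, with the following property. The least solution $V$ of*
$$u(x,k)=G_k(x)\Big(\psi_k(x)+\int_Wu(f(x,w),k+1)\,d\mu(w)\Big) \tag{15}$$
*is continuous in $x$, vanishes exactly for $x\in\mathcal A$, is finite exactly for $x\in\mathcal D$, and satisfies*
$$V(f(x,w),k)\le\tfrac12V(x,k)\qquad\text{for all }x,w,k.$$
*It is the only solution with $\mathcal P^Mu\to0$ pointwise on $\mathcal D\times\mathbb Z_+$. Under the hypotheses of item 3 of Theorem 8, the $\psi_k$ can be chosen so that $V(\cdot,k)\in C^\nu(\mathcal D)$.*

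*Proof.* Each $v_j$ vanishes on $\mathcal A$, and $v_j(x,k)\ge1$ when $d(x)\ge r/j$.

The series for $\mathcal W$ converges uniformly. Its continuity, its zero set, and the identity $\{\mathcal W<1\}=\mathcal D$ therefore follow from Theorems 7 and 8. By (12), no term of the series increases along a step. If $x\in\mathcal D\setminus\mathcal A$, then some $v_j(x,0)$ is finite and positive, and the corresponding term decreases strictly. This proves item 1.

For item 2, choose compact sets $X_j\subseteq\operatorname{int}X_{j+1}$ with union $\mathcal D$. Choose $0<\theta_j\le2^{-j}\kappa_j^{-j}$ so small that $\theta_jv_j(x,k)\le2^{-j}$ for $x\in X_j$ and $k\le j$. In the smooth case, impose the same bound on the absolute values of the $x$-derivatives of order at most $\min\{j,\nu\}$. Put

$$\psi_k:=\sum_j\theta_j\kappa_j^k\alpha_k^{(j)},\qquad V:=\sum_j\theta_jv_j.$$

For fixed $k$, the first series converges uniformly and vanishes exactly on $\mathcal A$. The second converges locally uniformly on $\mathcal D$, as do the required derivatives. Since $V\ge\theta_1v_1$, the function $V(\cdot,k)$ is infinite and continuous at every point outside $\mathcal D$. Its zero set is $\mathcal A$, and summing (12) gives the halving inequality.

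By Tonelli's theorem, $V$ is the value function of the coefficients $(G_k\psi_k,G_k)$. By Lemma 4, it is the least solution of (15). Identity (14) for these coefficients shows that $\mathcal P^MV\to0$ on $\mathcal D\times\mathbb Z_+$. It also shows that any solution with this property equals $V$ there. Outside $\mathcal D$, every solution is at least $V=\infty$. ∎

**Remark 3.** The function $\mathcal W$ is built without any information on convergence rates. The weights $\theta_j$ in item 2 do depend on the long-time behavior of the system.

A set-based function in the sense of [1] is recovered as $X\mapsto\max_{x\in X}V(x,0)$ on $\mathcal K(\mathbb R^n)$. It is finite exactly when $X\subseteq\mathcal D$, vanishes exactly when $X\subseteq\mathcal A$, and is at least halved when $X$ is replaced by $f(X\times W)$.

## VI. The gain and the clock

### A. The exact order of the gain

The gain (7) is designed for arbitrary continuous dynamics. For Lipschitz dynamics without constraints, a gain that does not depend on the state is enough.

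**Theorem 11.** *Let $\mathcal X=\mathbb R^n$, and let Assumption 1 hold. Suppose that, for some $L>1$ and $L',c_\mu>0$,*

$$\|f(x,w)-f(x',w')\|\le L\|x-x'\|+L'\|w-w'\|$$

*for all $x,x',w,w'$, and that $\underline\mu(\delta)\ge c_\mu\delta^m$ for $0<\delta\le1$. Put $h:=\min\{1,\varepsilon/(3L')\}$ and*

$$g_k:=C(k+1)^mL^{mk},\qquad C\ge c_\mu^{-1}(e/h)^m.$$

*Then (1) with $a_k=b_k=g_k\alpha_k$ has exactly one solution $v$. Each $v(\cdot,k)$ is continuous and is finite exactly on $\mathcal D$.*

*Proof.* The proof of Lemma 5 in the stopped case applies unchanged. It suffices to show that $v(x,k)=\infty$ for $x\notin\mathcal D$, since continuity and uniqueness then follow as in Theorems 8 and 9.

By Lemma 2, there is $\pi$ whose trajectory $x_i$ from $x$ never enters $\mathcal D$. In particular, $d(x_i)>\varepsilon$ for all $i$. Fix $N\ge1$, and consider the sequences $\pi'$ with

$$\|\pi'(j)-\pi(j)\|\le hN^{-1}L^{-(N-1-j)},\qquad0\le j<N.$$

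They form a set of measure at least $c_\mu^N(h/N)^{mN}L^{-mN(N-1)/2}$. For $i\le N$, their trajectories satisfy

$$\|x_i'-x_i\|\le L'\sum_{j<i}L^{i-1-j}\|\pi'(j)-\pi(j)\|\le L'h\le\varepsilon/3.$$

Since $x_0'=x$ and $\rho_2=2\varepsilon/3$, we get $\alpha_{k+i}(x_i')=1$ for all $i\le N$. Moreover,

$$\prod_{i=0}^Ng_{k+i}\ge C^{N+1}(N!)^mL^{mN(N-1)/2}.$$

Using (4) and $N!\ge(N/e)^N$, we obtain

$$(\mathcal P^Na)(x,k)\ge C\big(Cc_\mu(h/e)^m\big)^N\ge C.$$

Hence the series (3) diverges. ∎

The condition on $\mu$ holds for the uniform measure on a cube. Theorem 11 asserts exactness only, and we do not claim (12) for this smaller gain.

The order $k^mL^{mk}$ cannot be reduced, either by changing $\mu$ or by letting the coefficients depend on the state.

**Theorem 12.** *Let $L>1$, and let $\mu$ be any Borel probability measure on $W=[0,1]^m$. There is a scalar system with $\mathcal X=\mathbb R$, $\mathcal A=\{0\}$, and Lipschitz constants $L$ and $L'=1$ that has the following properties.*

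1. *The RIS is uniformly locally $\ell_p$-stable for every $p>0$, and $1\notin\mathcal D$.*
2. *Let $a_k,b_k\ge0$ be Borel, with $a_k(0)=0$. Suppose that $a_k,b_k\le g_k<\infty$ on $[0,1]$, where $g_k=o(k^mL^{mk})$. Then the least solution $v$ of (1) has $v(\cdot,0)$ bounded on $[0,1]$. In particular, its finiteness set is not $\mathcal D$.*

*Proof.* For a finite Borel measure on $\mathbb R^m$, the ratio of the measure of a ball to its volume has a finite limit, as the radius tends to zero, at Lebesgue-almost every center [13, Thm. 3.22]. Hence there are $w_*\in W$ and $K<\infty$ with

$$\mu\{w:\|w-w_*\|\le s\}\le Ks^m\qquad\text{for all }s>0.$$

Define

$$f(x,w):=\max\big\{0,\ 1-L\max\{1-x,0\}-\|w-w_*\|\big\}.$$

This map has the stated Lipschitz constants, and its values lie in $[0,1]$. It sends every $x\le1-1/L$ to $0$, which gives $\ell_p$ stability for every $p$. Since $f(1,w_*)=1$, we have $1\notin\mathcal D$.

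Let $x_0\in[0,1]$ and $N\ge1$, and write $\xi_i:=\|\pi(i)-w_*\|$. If $x_N\ne0$, then no earlier state is $0$. In that event $1-x_{i+1}=L(1-x_i)+\xi_i$ for all $i<N$, and therefore

$$\Sigma:=\sum_{i<N}L^{N-1-i}\xi_i<1.$$

For $z>0$, we have

$$\mathbb E\,e^{-z\xi_i}=\int_0^\infty e^{-s}\Pr(\xi_i\le s/z)\,ds\le K\,m!\,z^{-m}.$$

Markov's inequality and independence now give

$$\Pr(x_N\ne0)\le e^N\,\mathbb E\,e^{-N\Sigma}\le(eK\,m!)^NN^{-mN}L^{-mN(N-1)/2}.$$

By the hypothesis on $g_k$, for each $\vartheta>0$ there is $C_\vartheta<\infty$ such that

$$\prod_{i=0}^Ng_i\le C_\vartheta\,\vartheta^N(N!)^mL^{mN(N+1)/2}\qquad\text{for all }N.$$

The integrand of $(\mathcal P^Na)(x_0,0)$ in (4) vanishes when $x_N=0$. Using $N!\le N^N$, we conclude that

$$(\mathcal P^Na)(x_0,0)\le C_\vartheta\,(\vartheta\,eK\,m!\,L^m)^N.$$

For small $\vartheta$, this is summable, uniformly in $x_0\in[0,1]$. ∎

### B. Removing the clock

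Theorem 12 covers time-independent, locally bounded coefficients whose cost vanishes on $\mathcal A$. A linear equation of that kind therefore cannot be exact in general. One scalar nonlinearity is enough to restore exactness on the state space itself.

Return to the general setting of Section III. Put $\zeta_1:=\varepsilon/3$, and choose $\zeta_{j+1}>0$ recursively so that

$$\zeta_{j+1}\le1/(j+1),\qquad\omega_{j+1}(\zeta_{j+1})\le\zeta_j.$$

This sequence is nonincreasing. Let $\Phi:[0,\infty]\to[0,\infty]$ be continuous, nondecreasing, and finite on $[0,\infty)$, with

$$\Phi(j)\ge(j+1)/\underline\mu(\zeta_{j+1})\qquad\text{for all }j\in\mathbb N.$$

**Theorem 13.** *Under Assumption 1, the equation*

$$u(x)=\alpha_1(x)\Big(\gamma(x)+\int_W\Phi\big(u(f(x,w))\big)\,d\mu(w)\Big),\qquad x\in\mathbb R^n, \tag{16}$$

*has exactly one solution. This solution is continuous and is finite exactly on $\mathcal D$.*

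*Proof.* Iterating the right-hand side from $u_0=0$ gives a nondecreasing sequence $u_M$. By monotone convergence, its limit is a solution. Since $\mathcal D$ is invariant, induction shows that each $u_M$ is finite and continuous on $\mathcal D$.

Let $u$ be any solution. Let $\mathcal D_M$ be the set of $x\in\mathcal D$ from which every trajectory visits $\mathcal A_{\varepsilon/2}$ before time $M$, so that $\mathcal D_0=\emptyset$. If $x\in\mathcal D_{M+1}$, then either $\alpha_1(x)=0$ or all successors of $x$ lie in $\mathcal D_M$. By induction, $u=u_M$ on $\mathcal D_M$. By Lemma 2, every compact subset of $\mathcal D$ lies in some $\mathcal D_M$. Thus $u$ is uniquely determined, finite, and continuous on $\mathcal D$.

It remains to treat the closed set $Z:=\mathbb R^n\setminus\mathcal D$, which we may assume nonempty. We claim that

$$\operatorname{dist}(y,Z)\le\zeta_j\ \Longrightarrow\ u(y)\ge j.$$

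Every such $y$ has $d(y)\ge2\varepsilon/3$, so $\alpha_1(y)=1$ and $u(y)\ge\gamma(y)\ge1$. This proves the claim for $j=1$.

Assume the claim for $j$, and let $z\in Z$ satisfy $\|y-z\|\le\zeta_{j+1}$. If $\gamma(y)\ge j+1$, we are done. Otherwise $\sigma(y)>1/(j+1)$, so $z\in\mathcal X$, and also $\|y\|,\|z\|\le j+2$. By Lemma 2, there is $w$ with $f(z,w)\in Z$. If $\|w'-w\|\le\zeta_{j+1}$, then (2) gives $\operatorname{dist}(f(y,w'),Z)\le\zeta_j$. Hence

$$u(y)\ge\underline\mu(\zeta_{j+1})\Phi(j)\ge j+1.$$

The claim shows that $u=\infty$ on $Z$ and that $u$ is continuous at every point of $Z$. ∎

## VII. Examples

In each example the safe set is the whole state space.

### A. Asymptotic stability without an $\ell_p$ rate

Let $f(x,w)=x(1-we^{-1/x^2})$, with $f(0,w)=0$, $W=[\frac12,1]$, and $\mathcal A=\{0\}$. The map is $C^\infty$, and $|x_k|$ decreases to $0$ along every trajectory. Thus both assumptions hold and $\mathcal D=\mathbb R$.

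Take $x_0\ne0$ and $w_k\equiv1$. Then $\prod_k(1-e^{-1/x_k^2})=0$, so $\sum_ke^{-1/x_k^2}=\infty$. Since $e^{-1/x^2}\le C_p|x|^p$, it follows that $\sum_k|x_k|^p=\infty$ for every $p>0$.

The running cost of [1] is bounded below by a positive multiple of a power of $d$. The value function of [1] is therefore infinite at every $x\ne0$. Theorems 7–10 apply and give smooth value functions.

### B. Attractivity without stability

On $\mathbb R^2\cong\mathbb C$, let

$$f(\varrho e^{\mathrm i\phi},w)=\sqrt\varrho\,e^{\mathrm i(\phi+w(1-\cos\phi))},\qquad W=[\tfrac12,1],\qquad\mathcal A=\{1\}.$$

Positive radii converge to $1$. The angular map is increasing and fixes $0$ and $2\pi$, and every angle in $(0,2\pi)$ increases to $2\pi$. Hence $\mathcal D=\mathbb C\setminus\{0\}$, and Assumption 1 holds.

The angular steps are at most $2$. A trajectory with an arbitrarily small positive initial angle therefore visits the left half-plane, so Assumption 2 fails. The stopped case of Theorems 7–9, as well as Theorem 13, still characterizes $\mathcal D$.

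### C. Smoothness for a linear system

Let $f(x,w)=\big((wx_1+x_2)/2,\,0\big)$, $W=[-1,1]$, and $\mathcal A=\{0\}$. With the squared Euclidean norm as cost and unit safety weight, the value function of [1] on singletons is

$$\|x\|^2+\tfrac13(|x_1|+|x_2|)^2.$$

It is not differentiable at nonzero points of the coordinate axes. With smooth gains, Theorems 8 and 10 give $C^\infty$ value functions for the same system.

## VIII. Conclusion

For continuous dynamics with a compact disturbance set, the safe robust DOA of a locally attractive compact RIS is the finiteness set of the unique solution of a linear, time-varying Bellman equation. If the RIS is also Lyapunov stable, an equation of the same form produces a worst-case Lyapunov function on the whole DOA. Both hypotheses are necessary for these conclusions, and neither involves a convergence rate.

These results are characterizations, and we make no claim of numerical efficiency. The construction needs a radius of attraction as input, and Theorem 12 shows that large gains cannot be avoided in the worst case. We do not know whether gains of the minimal order in Theorem 11 can also deliver the worst-case decrease (12).

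## Appendix I. Proof of Lemma 1

Cover $W$ by finitely many open balls of radius $\delta/2$ centered in $W$. Each has positive measure, because $\mu$ has support $W$. Every closed ball of radius $\delta$ centered in $W$ contains one of them. Hence $\underline\mu(\delta)$ is at least the smallest of finitely many positive numbers. ∎

## Appendix II. Proof of Lemma 4

Formula (4) follows by induction on $N$ from Tonelli's theorem.

The operator $\mathcal P$ is monotone, and by monotone convergence it commutes with countable sums of nonnegative functions. Hence $a+\mathcal Pv=v$. If $u\ge a+\mathcal Pu$, then iteration gives $u\ge\sum_{N<M}\mathcal P^Na$ for every $M$, so $u\ge v$.

If the coefficients are lsc, then for each $\pi$ the integrand in (4) with $u=a$ is lsc in $x$. By Fatou's lemma, each $(\mathcal P^Na)(\cdot,k)$ is lsc. Their sum $v(\cdot,k)$ is therefore lsc as well. ∎
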